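# Self-Dual Equilibrium Problems and Their Reduction to Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi and Pini introduced a Fenchel dual of an equilibrium problem that is again an equilibrium problem. We ask whether a bifunction that equals its own dual must come from an optimization problem. The setting is that of real-valued saddle bifunctions vanishing on the diagonal, with a compact convex feasible set $K$ in a Euclidean space. Two bifunctions are called equivalent if they have the same diagonal subdifferential, and we classify the self-dual ones up to equivalence. If $0\in K$, there is exactly one, and it has the form $f(y)-f(x)$. If $0\notin K$, let $c$ be the point of $K$ nearest to the origin. Then all self-dual problems are equivalent to optimization problems if and only if the orbits of an explicit projection map approach the ray through $c$. When $K$ is semialgebraic, or is a body of revolution about this ray near $c$, the criterion becomes an integral test on the shape of $K$ at $c$.

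*Keywords:* Equilibrium problems, Fenchel duality, self-duality, monotone operators, cyclic monotonicity.

*2020 Mathematics Subject Classification:* 49J40, 49N15, 47H05.

## 1. Introduction

Let $K$ be a nonempty compact convex subset of a Euclidean space $X$. The equilibrium problem of a bifunction $F:X\times X\to\mathbb R$ (see [6]) reads

$$\text{(EP)}\qquad\text{find }\bar x\in K\text{ with }F(\bar x,y)\ge0\text{ for every }y\in K.$$

Minimization of $f$ over $K$ is the case $F(x,y)=f(y)-f(x)$.

Duals of (EP) based on conjugation were proposed in [5] and [12]. Bianchi and Pini [4] found one that stays within the class of equilibrium problems. Identify $X^*$ with $X$. Let $\mathcal F$ be the class of real-valued bifunctions that are concave in $x$, convex in $y$ and zero on the diagonal. The dual of [4] is the unconstrained equilibrium problem of

$$\Phi_F(x,y)=F^\circ(x,y)+i_K(x)-i_K(y),$$

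where

$$F^\circ(x,y)=\sup_{v\in X}\inf_{u\in X}\big(\langle y,v\rangle-\langle x,u\rangle-F(u,v)\big),\qquad i_K(x)=\min_{k\in K}\langle x,k\rangle .$$

Since $F$ and $\Phi_F$ are objects of the same kind, they may coincide. We call $F\in\mathcal F$ *self-dual* if $\Phi_F=F$. For $F(x,y)=f(y)-f(x)$ this means that, after adding a constant to $f$,

$$f=f^*-i_K. \tag{1}$$

Equation (1) has some history. For $K=\{0\}$ its only solution is $\frac12\|\cdot\|^2$ (Moreau [15]). Iusem, Reem and Reich [10] studied a family of equations that includes (1) when $K$ is a singleton, and found a quadratic solution. They also showed that the identity is the only everywhere defined monotone operator equal to its inverse. Molchanov [14] solved $f=f^*+h$ by continued fractions under quadratic bounds on $h$. The self-dual representations of Svaiter [17] and Ghoussoub [9] are a different notion: there the conjugation preserves the represented operator, whereas here it inverts it.

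Our question is whether a self-dual equilibrium problem must be an optimization problem. Call $F\in\mathcal F$ *variational* if its diagonal subdifferential $T_F(x)=\partial F(x,\cdot)(x)$ is the subdifferential of a convex function $f$. This means that $F$ and $f(y)-f(x)$ have the same solutions on every compact convex set and under every linear perturbation.

If $0\in K$, we show that there is exactly one self-dual bifunction and that it has the form $f(y)-f(x)$. If $0\notin K$, the answer depends on the shape of $K$. Let $c$ be the point of least norm in $K$, and let $J(u)$ be the point of least norm in $u+K$. We prove that all self-dual bifunctions are variational if and only if

$$\text{(P)}\qquad \operatorname{dist}(J^ju,\mathbb R_+c)\to0\quad\text{as }j\to\infty,\ \text{ for every }u\in X.$$

If near $c$ the set $K$ is a body of revolution about $\mathbb Rc$, with profile $\psi$ vanishing only at $0$, then (P) is Osgood's condition $\int_0dr/\psi'(r)=\infty$. For the unit $\ell_p$ ball centred at $(0,\dots,0,2)$, with $1<p<\infty$ and $\dim X\ge2$, it holds exactly when $p\ge2$. Thus smoothness and strict convexity of $K$ are not enough. These results follow from a classification, valid for every $K$, of the operators $T_F$ with $F$ self-dual.

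Section 2 collects facts on saddle functions. Section 3 turns self-duality into an equation for monotone operators, and Section 4 studies the recursion that this equation generates. Section 5 contains the classification and the criterion (P). Section 6 gives integral tests and examples.

## 2. Preliminaries

Put $K(x)=\operatorname{argmin}_{k\in K}\langle x,k\rangle$, so that $\partial(-i_K)(x)=-K(x)$. For $z=(x,y)$ and $z'=(x',y')$ in $X\times X$, put

$$[z,z']=\langle x-x',y-y'\rangle=\tfrac14\|(x+y)-(x'+y')\|^2-\tfrac14\|(x-y)-(x'-y')\|^2. \tag{2}$$

A set $\Gamma\subseteq X\times X$ is monotone if $[z,z']\ge0$ for all $z,z'\in\Gamma$. It is cyclically monotone if $\sum_i\langle x^i,y^i-y^{i+1}\rangle\ge0$ for every finite cycle of points $(x^i,y^i)\in\Gamma$. We use the following standard facts.

(a) The rule $\phi(x+y)=x-y$, for $(x,y)\in\Gamma$, is a bijection between maximal monotone sets $\Gamma$ and nonexpansive maps $\phi:X\to X$ (Minty [13]).

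(b) The sum of two maximal monotone operators is maximal if one of them has full domain. A maximal monotone operator is onto if its inverse is locally bounded everywhere ([2], Chapters 21 and 24).

(c) A maximal monotone operator is a subdifferential if and only if it is cyclically monotone. Monotone subsets of $\mathbb R\times\mathbb R$ are cyclically monotone ([16], Section 24).

(d) Real-valued saddle functions are locally Lipschitz, and pointwise bounded families of them are locally equi-Lipschitz. For such a function $F$, the operator
$$A_F(x,y)=\partial(-F(\cdot,y))(x)\times\partial F(x,\cdot)(y)$$
is maximal monotone on $X\times X$ ([16], Theorems 35.1 and 35.2, Corollary 37.5.2).

Spaces of functions carry the topology of locally uniform convergence. The next two propositions are essentially known (see [3], [11] and [16], Section 37). We prove them in the form that we need.

**Proposition 2.1.** *If $F\in\mathcal F$, then $T=T_F$ is maximal monotone with full domain, and*

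$$\langle p,y-x\rangle\le F(x,y)\le\langle q,y-x\rangle\qquad(p\in Tx,\ q\in Ty). \tag{3}$$

*Conversely, let $T$ be maximal monotone with full domain. Then the set $\mathcal F_T$ of saddle functions satisfying (3) is nonempty, convex and compact, and it equals $\{F\in\mathcal F:T_F=T\}$.*

*Proof.* Let $T'y=\partial(-F(\cdot,y))(y)$. Then (3) holds for $p\in Tx$ and $q\in T'y$, so $\langle q-p,y-x\rangle\ge0$ for such pairs. By (d), both operators are locally bounded and have closed graphs and nonempty convex values.

Suppose that $(x,p)$ is monotonically related to the graph of $T'$. Taking $y=x+tu$ and letting $t\downarrow0$ gives $\max_{q\in T'x}\langle q,u\rangle\ge\langle p,u\rangle$ for every $u$. Hence $p\in T'x$. The same argument applies to $T$. Therefore $T=T'$, and this operator is maximal monotone.

For the converse, set $F(x,y)=\inf\sum_i\lambda_i\langle q_i,y_i-x\rangle$, where the infimum is over all convex combinations $y=\sum_i\lambda_iy_i$ and all $q_i\in Ty_i$. This is a saddle function satisfying (3). Convexity of $\mathcal F_T$ is clear, and compactness follows from (d). Finally, (3) forces $F(x,x)=0$ and $T\subseteq T_F$, whence $T=T_F$. □

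A point $\bar x$ solves the problem of $F(x,y)-\langle p,y-x\rangle$ on a compact convex set $C$ exactly when $p\in T_F\bar x+N_C(\bar x)$, where $N_C$ is the normal cone. So $T_F=T_G$ if and only if $F$ and $G$ give the same solutions for all $p$ and $C$. In this case we call $F$ and $G$ *equivalent*.

**Proposition 2.2.** (i) *If $F\in\mathcal F$ and $F^\circ$ is real-valued, then $F^\circ$ is a saddle function and $A_{F^\circ}=A_F^{-1}$.*

(ii) *If $T$ is maximal monotone with domain and range $X$, then $F\mapsto F^\circ$ maps $\mathcal F_T$ continuously into $\mathcal F_{T^{-1}}$.*

*Proof.* We have $F^\circ(p,q)=\sup_v(\langle q,v\rangle-\varphi_F(v,p))$, where the Fitzpatrick transform $\varphi_F(v,p)=\sup_u(\langle p,u\rangle+F(u,v))$ is jointly convex. So $F^\circ$ is concave in $p$ and convex in $q$.

Let $(p,q)\in A_F(x,y)$ and $\ell=\langle q,y\rangle-\langle p,x\rangle-F(x,y)$. Choosing $v=y$, respectively $u=x$, in the definition of $F^\circ$ gives, for all $p',q'$,

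$$F^\circ(p,q')\ge\ell+\langle q'-q,y\rangle,\qquad F^\circ(p',q)\le\ell-\langle p'-p,x\rangle. \tag{4}$$

In particular $F^\circ(p,q)=\ell$.

(i) By (4), $A_F^{-1}\subseteq A_{F^\circ}$. Maximality gives equality.

(ii) If $p\in Tx$, then $(p,p)\in A_F(x,x)$. Hence (4) shows that $F^\circ$ satisfies (3) for $T^{-1}$.

Now let $F_i\to F$ in $\mathcal F_T$, fix $(p,q)$, and choose $(x_i,y_i)\in A_{F_i^\circ}(p,q)$. These points are bounded by (d). By (i), every cluster point $(x,y)$ satisfies $(p,q)\in A_F(x,y)$. The formula for $\ell$ then gives $F_i^\circ(p,q)\to F^\circ(p,q)$. The convergence is locally uniform by (d). □

## 3. Self-dual bifunctions and self-dual operators

**Definition 3.1.** A maximal monotone operator $T$ on $X$ is *self-dual* (for $K$) if $Tx=T^{-1}x-K(x)$ for all $x\in X$.

It is convenient to use the set $\Gamma_T=\{(x,y):x\in Ty\}$. For $\Gamma\subseteq X\times X$ define

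$$\mathcal R\Gamma=\{(x,y):(y,x+k)\in\Gamma\text{ for some }k\in K(y)\}.$$

Then $\mathcal R\Gamma_T=\Gamma_{T^{-1}-K(\cdot)}$. So $\mathcal R$ preserves maximal monotonicity by (b), and $T$ is self-dual if and only if $\mathcal R\Gamma_T=\Gamma_T$.

If $T$ is self-dual and $(x,y)\in\Gamma_T$, monotonicity applied to $(x,y)$ and $(y,x+k)$ gives $\|y-x\|^2\le\langle k,y-x\rangle$. Hence

$$\|y-x\|\le\max_{k\in K}\|k\|\qquad\text{for all }(x,y)\in\Gamma_T. \tag{5}$$

By (b), the domain and the range of $T$ are both $X$.

**Theorem 3.2.** *The map $F\mapsto T_F$ sends the self-dual bifunctions onto the self-dual operators. If $F$ is self-dual, then $A_F$ is self-dual for $K\times K$.*

*Proof.* Let $F$ be self-dual. Then $F^\circ$ is real-valued and vanishes on the diagonal. Proposition 2.2(i) and the sum rule give

$$A_F(x,y)=A_F^{-1}(x,y)-K(x)\times K(y),$$

which is the second assertion. Proposition 2.2(i) also gives $T_F^{-1}\subseteq T_{F^\circ}$, with equality by maximality. So $T_F=T_{F^\circ}-K(\cdot)$ is self-dual.

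Conversely, let $T$ be self-dual. By Proposition 2.2(ii), $F\mapsto\Phi_F$ maps $\mathcal F_T$ continuously into $\mathcal F_{T^{-1}-K(\cdot)}=\mathcal F_T$. It has a fixed point by the Schauder–Tychonoff theorem. □

**Remark 3.3.** Let $F$ be self-dual. By (5) applied to $A_F$, the subgradients of $-F(\cdot,y)$ at $x$ stay within a fixed distance of $x$. So $-F(\cdot,y)$ grows quadratically, and the supercoercivity hypothesis of [4] holds automatically.

**Remark 3.4.** If $\partial f$ is self-dual, then $f$ and $f^*$ are real-valued and $\partial f=\partial(f^*-i_K)$. Exactly one choice of the additive constant in $f$ gives (1), and $f(y)-f(x)$ is a self-dual bifunction.

## 4. Admissible sequences and chains

The equation $\mathcal R\Gamma=\Gamma$ generates the recursion $x_{n+1}-x_{n-1}\in K(x_n)$. We now describe its behaviour at infinity.

Recall that $\langle k-c,c\rangle\ge0$ for $k\in K$. Put

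$$\omega(x)=\langle c,x\rangle-i_K(x),\qquad\varepsilon(k,x)=\langle k,x\rangle-i_K(x)\quad(k\in K).$$

The function $\omega$ is nonnegative and sublinear, and $\omega(c)=0$. So $\omega(x+tc)$ is nonincreasing in $t$. Also $\varepsilon(k,x)\ge0$, with equality exactly when $k\in K(x)$. For $k,k'\in K$ and $t\in\mathbb R$,

$$\varepsilon(k,x)=\omega(x)+t\langle k-c,c\rangle+\langle k-c,x-tc\rangle, \tag{6}$$

$$\langle k-k',x-x'\rangle\le\varepsilon(k,x)+\varepsilon(k',x'). \tag{7}$$

We will sum the gaps $\varepsilon$ along sequences. This is a discrete form of an idea of Brezis and Ekeland [7].

All sequences below are indexed by the integers from some index on.

**Definition 4.1.** A sequence $(u_j)$ is *admissible* if $u_{j+1}-u_j\in K$ for all $j$, the sequence $u_j-jc$ is bounded, and

$$\sum_j\big(\omega(u_j)+j\langle u_{j+1}-u_j-c,c\rangle\big)<\infty .$$

Note that $w=Ju$ if and only if $w-u\in K(w)$. Thus $J$ is the proximal map of $-i_K$, and it is nonexpansive. For orbits of $J$, the convergence of the increments in the next lemma is classical [1].

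**Lemma 4.2.** *Every orbit $(J^ju)_{j\ge0}$ is admissible. If $(u_j)$ is admissible, then $u_{j+1}-u_j\to c$ and*

$$\lim_{m\to\infty}\ \sup_{j\ge m}\|u_j-J^{j-m}u_m\|=0 .$$

*Proof.* Put $k_j=u_{j+1}-u_j$ and $\xi_j=u_j-jc$. Since $k_j-c=\xi_{j+1}-\xi_j$, identity (6) yields

$$\varepsilon(k_j,u_j)=\omega(u_j)+j\langle k_j-c,c\rangle+\tfrac12\big(\|\xi_{j+1}\|^2-\|\xi_j\|^2-\|k_j-c\|^2\big),$$

$$\varepsilon(k_j,u_{j+1})=\omega(u_{j+1})+(j+1)\langle k_j-c,c\rangle+\tfrac12\big(\|\xi_{j+1}\|^2-\|\xi_j\|^2+\|k_j-c\|^2\big).$$

For an orbit of $J$, the left side of the second identity is zero. So $\|\xi_j\|$ is nonincreasing, and summation proves admissibility.

Now let $(u_j)$ be admissible. Summing the first identity gives $\sum\|k_j-c\|^2<\infty$. The second then gives $\sum\varepsilon(k_j,u_{j+1})<\infty$. For $\Delta_j=u_j-J^{j-m}u_m$ we have $\Delta_m=0$ and, by (7),

$$\tfrac12\big(\|\Delta_{j+1}\|^2-\|\Delta_j\|^2\big)\le\langle\Delta_{j+1}-\Delta_j,\Delta_{j+1}\rangle\le\varepsilon(k_j,u_{j+1}).$$

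Summing from $m$ proves the last claim. □

Fix a free ultrafilter on $\mathbb N$, and write $\operatorname{Lim}$ for the limit of a bounded sequence along it. Define

$$\Omega=\{\operatorname{Lim}_j(u_j-jc):(u_j)\text{ admissible}\}.$$

The sequence $(jc)$ is admissible, and so are convex combinations of admissible sequences. Hence $\Omega$ is convex and contains $0$. Shifting the index by $\pm1$ preserves admissibility and, by Lemma 4.2, adds $\pm c$ to the limit. By convexity, $\Omega+\mathbb Rc=\Omega$.

**Proposition 4.3.** *If $c\ne0$, then* (P) *holds if and only if $\Omega=\mathbb Rc$.*

*Proof.* Under (P), every admissible sequence approaches $\mathbb Rc$ by Lemma 4.2, so $\Omega=\mathbb Rc$. Conversely, if $\Omega=\mathbb Rc$, then $\operatorname{Lim}_j\operatorname{dist}(J^ju,\mathbb R_+c)=0$. This distance is nonincreasing in $j$, because $J$ is nonexpansive and $J(tc)=(t+1)c$ for $t\ge0$. So it tends to zero. □

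**Definition 4.4.** A sequence $x=(x_n)_{n\ge m}$ is a *chain* if $k_n=x_{n+1}-x_{n-1}\in K$ for $n>m$, the sequence $x_n-nc/2$ is bounded, and

$$E_m(x)=\sum_{n>m}\varepsilon(k_n,x_n)<\infty .$$

We write $\hat x_n=(x_n,x_{n+1})$, and use the same formula for $E_l(x)$ when $l\ge m$. If $T$ is self-dual, a *$T$-chain* is a chain with $E_m(x)=0$ and $\hat x_n\in\Gamma_T$ for all $n\ge m$.

The recursion couples even and odd terms. Once summable errors are allowed, this coupling disappears.

**Lemma 4.5.** (i) *A sequence is a chain if and only if $(x_{2j})_j$ and $(x_{2j+1})_j$ are both admissible.*

(ii) *If $T$ is self-dual, $z\in\Gamma_T$ and $m\in\mathbb Z$, there is a $T$-chain with $\hat x_m=z$.*

*Proof.* Put $\eta_n=x_n-nc/2$. If $k_n\in K$, then (6) gives

$$\varepsilon(k_n,x_n)=\omega(x_n)+\tfrac n2\langle k_n-c,c\rangle+\langle\eta_n,\eta_{n+1}\rangle-\langle\eta_{n-1},\eta_n\rangle. \tag{8}$$

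(i) When $(\eta_n)$ is bounded, the last two terms of (8) telescope to bounded sums. So $E_m(x)<\infty$ if and only if $\sum\omega(x_n)$ and $\sum n\langle k_n-c,c\rangle$ are finite. Separate each of these series according to parity.

(ii) Since $\mathcal R\Gamma_T=\Gamma_T$, we can continue $z$ indefinitely with $k_n\in K(x_n)$ and $\hat x_n\in\Gamma_T$. By (8), $\langle\eta_n,\eta_{n+1}\rangle$ is bounded above. By (5), $\eta_{n+1}-\eta_n$ is bounded. Hence $(\eta_n)$ is bounded. □

Define the *end* of a chain by

$$e(x)=\operatorname{Lim}_j\,(x_{2j}-jc,\ x_{2j+1}-jc).$$

By Lemma 4.5(i), the ends of chains are exactly the points of $\Omega\times\Omega$. By Lemma 4.2, the shifted chains $(x_{n\pm1})_n$ have ends $\tau^{\pm1}e(x)$, where

$$\tau(a,b)=(b,a+c).$$

The map $\tau$ is a bijection of $\Omega\times\Omega$ and preserves $[\cdot,\cdot]$.

Let $x,y$ be chains with increments $k_n,k_n'$. By (7),

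$$[\hat x_n,\hat y_n]-[\hat x_{n-1},\hat y_{n-1}]=\langle k_n-k'_n,x_n-y_n\rangle\le\varepsilon(k_n,x_n)+\varepsilon(k_n',y_n). \tag{9}$$

Summing up to $n=2j$ and taking $\operatorname{Lim}_j$, we obtain

$$[\hat x_m,\hat y_m]+E_m(x)+E_m(y)\ge[e(x),e(y)] \tag{10}$$

whenever both chains are defined at $m$.

## 5. Classification of self-dual problems

For a self-dual operator $T$, let

$$\Lambda_T=\{w\in\Omega\times\Omega:[w,e(x)]\ge0\text{ for every }T\text{-chain }x\}.$$

Call $\Lambda\subseteq\Omega\times\Omega$ *invariant* if $\tau\Lambda=\Lambda$.

**Theorem 5.1.** *Let $K$ be nonempty, compact and convex.*

(i) *The map $T\mapsto\Lambda_T$ is a bijection from the self-dual operators onto the invariant sets that are maximal among all monotone subsets of $\Omega\times\Omega$.*

(ii) *Every nonempty invariant monotone subset of $\Omega\times\Omega$ is contained in some $\Lambda_T$.*

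(iii) *A self-dual operator $T$ is a subdifferential if and only if $\Lambda_T$ is cyclically monotone.*

*Proof. Step 1: properties of $\Lambda_T$.* The ends of $T$-chains form an invariant set, so $\Lambda_T$ is invariant. These ends belong to $\Lambda_T$, because $\Gamma_T$ is monotone.

Let $y$ be any chain with $e(y)\in\Lambda_T$. By Lemma 4.5(ii) and (10), $[z,\hat y_m]\ge-E_m(y)$ for all $z\in\Gamma_T$. By (a), we can choose $z\in\Gamma_T$ whose two coordinates add up to $y_m+y_{m+1}$. Then $[z,\hat y_m]=-\frac12\|z-\hat y_m\|^2$. Therefore

$$\operatorname{dist}(\hat y_m,\Gamma_T)^2\le2E_m(y)\to0 .$$

So every point of $\Lambda_T$ has the form $\operatorname{Lim}_j(z_j-(jc,jc))$ with $z_j\in\Gamma_T$. The pairing (2) and the cyclic sums are continuous and unchanged by a common translation. Hence $\Lambda_T$ is monotone, and it is cyclically monotone if $\Gamma_T$ is.

A point of $\Omega\times\Omega$ that is monotonically related to $\Lambda_T$ is in particular related to the ends of all $T$-chains, so it lies in $\Lambda_T$. This proves maximality.

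*Step 2: injectivity.* Suppose that $\Lambda_T=\Lambda_{T'}$. Take $z\in\Gamma_T$ and $z'\in\Gamma_{T'}$, and start a $T$-chain at $z$ and a $T'$-chain at $z'$. Both ends lie in $\Lambda_T$, so (10) gives $[z,z']\ge0$. Maximality yields $T=T'$.

*Step 3: proof of* (ii). Let $\Lambda$ be nonempty, invariant and monotone. Let $Y$ be the set of chains $(y_n)_{n\ge0}$ with end in $\Lambda$. By invariance, every tail of a chain with end in $\Lambda$, reindexed from $0$, belongs to $Y$. In particular $Y\neq\emptyset$.

Let $\mathcal G$ be the family of maximal monotone sets $\Gamma\subseteq X\times X$ such that

$$[z,\hat y_0]\ge-E_0(y)\qquad(z\in\Gamma,\ y\in Y). \tag{11}$$

By (a) and (2), we may identify $\mathcal G$ with the set of nonexpansive maps $\phi:X\to X$ satisfying

$$\|\phi(s)-(y_0-y_1)\|^2\le\|s-(y_0+y_1)\|^2+4E_0(y)\qquad(s\in X,\ y\in Y).$$

This set is convex, and it is compact by the Arzelà–Ascoli theorem.

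To see that $\mathcal G\ne\emptyset$, let $(\delta_y)_{y\in Y}$ be the standard orthonormal basis of $\ell^2(Y)$. By (10) and the monotonicity of $\Lambda$, the assignment

$$\big(y_0+y_1,\ 2\sqrt{E_0(y)}\,\delta_y\big)\longmapsto y_0-y_1$$

is a well-defined nonexpansive map from a subset of $X\oplus\ell^2(Y)$ to $X$. By the Kirszbraun–Valentine theorem [18], it has a nonexpansive extension to the whole Hilbert space. The restriction of this extension to $X\oplus\{0\}$ belongs to $\mathcal G$.

Next, $\mathcal R$ maps $\mathcal G$ into itself. Let $\Gamma\in\mathcal G$ and $z=(x_0,x_1)\in\mathcal R\Gamma$, so that $z'=(x_1,x_0+k)\in\Gamma$ for some $k\in K(x_1)$. For $y\in Y$, the computation (9) and condition (11) for the tail of $y$ give

$$[z,\hat y_0]\ge[z',\hat y_1]-\varepsilon(y_2-y_0,y_1)\ge-E_1(y)-\varepsilon(y_2-y_0,y_1)=-E_0(y).$$

The map $\mathcal R$ is also continuous on $\mathcal G$. Suppose that $\Gamma_i\to\Gamma$ and $\mathcal R\Gamma_i\to\Gamma'$. Each point of $\Gamma'$ is a limit of points of $\mathcal R\Gamma_i$. Since $K$ is compact and $K(\cdot)$ has closed graph, it follows that $\Gamma'\subseteq\mathcal R\Gamma$. Equality follows from maximality. As $\mathcal G$ is compact, this proves continuity.

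The Schauder–Tychonoff theorem now gives a self-dual $T$ with $\Gamma_T\in\mathcal G$. Let $x$ be a $T$-chain, and let $y$ be a chain with end $w\in\Lambda$. By (11), $[\hat x_{2j},\hat y_{2j}]\ge-E_{2j}(y)$ for large $j$. Hence $[e(x),w]\ge0$, and $\Lambda\subseteq\Lambda_T$. If $\Lambda$ is maximal, equality holds. This also completes the proof of (i).

*Step 4: cyclic monotonicity.* One implication in (iii) follows from Step 1. For the other, take a finite cycle of points of $\Gamma_T$, and start $T$-chains $x^i$ at these points at index $0$. Put

$$C_n=\sum_i\langle x^i_n,\ x^i_{n+1}-x^{i+1}_{n+1}\rangle .$$

Since $k^i_n\in K(x^i_n)$,

$$C_{n+2}-C_n=\sum_i\langle k^i_{n+1}-k^{i-1}_{n+1},x^i_{n+1}\rangle+\sum_i\langle k^i_{n+2}-k^{i+1}_{n+2},x^i_{n+2}\rangle\le0 .$$

Thus $C_0\ge\operatorname{Lim}_jC_{2j}$, and the right side is the cyclic sum of the ends $e(x^i)\in\Lambda_T$. If $\Lambda_T$ is cyclically monotone, then $C_0\ge0$, and (c) applies. □

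We can now answer the question of the Introduction.

**Theorem 5.2.** *Every nonempty compact convex set $K$ admits a self-dual bifunction. Moreover:*

(i) *If $0\in K$, there is exactly one. It equals $f(y)-f(x)$, where $f$ solves* (1).

(ii) *If $0\notin K$ and* (P) *holds, every self-dual bifunction is variational. The equivalence classes of self-dual bifunctions correspond bijectively to the maximal monotone subsets of $\mathbb R\times\mathbb R$ that are invariant under $(s,t)\mapsto(t,s+1)$.*

(iii) *If $0\notin K$ and* (P) *fails, some self-dual bifunction is not variational.*

*Proof.* The set $\{(nc/2,(n+1)c/2):n\in\mathbb Z\}$ is invariant and monotone. Existence follows from Theorems 5.1(ii) and 3.2.

(i) Here $c=0$, so $[w,\tau w]=-\|a-b\|^2$ for $w=(a,b)$. Every invariant monotone set therefore lies in the diagonal of $\Omega\times\Omega$, which is cyclically monotone. By Theorem 5.1, there is exactly one self-dual operator, and it is a subdifferential. Remark 3.4 gives a self-dual bifunction $f(y)-f(x)$.

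Now apply the uniqueness of the operator to $K\times K$. By Theorem 3.2, any two self-dual bifunctions $F,G$ satisfy $A_F=A_G$. So $F(x,\cdot)$ and $G(x,\cdot)$ have the same subdifferential. Both vanish at $x$, and hence $F=G$.

(ii) By Proposition 4.3, $\Omega=\mathbb Rc$. Apply (c) and Theorems 5.1 and 3.2.

(iii) By Proposition 4.3, $\Omega$ contains a strip $\mathbb Rc+[0,\xi]$ with $0\ne\xi\perp c$. Let $Q$ be a rotation by a right angle in the plane $\Pi$ spanned by $c$ and $\xi$. Put $\delta=\min(\|\xi\|/2,\|c\|/8)$ and

$$B=\{(\xi/2+v,\ \xi/2+c/2+Qv):v\in\Pi,\ \|v\|\le\delta\}\subseteq\Omega\times\Omega .$$

The pairing (2) vanishes on $B$, and hence on each $\tau^nB$. The set $B$ is not cyclically monotone, since the parameters $0,Qv,v$ give the cyclic sum $-\|v\|^2$.

The two coordinates of a point of $\tau^nB$ lie within $\delta$ of $\xi/2+nc/2$ and $\xi/2+(n+1)c/2$, respectively. So for $z\in\tau^nB$ and $z'\in\tau^{n'}B$ with $n\ne n'$, formula (2) gives

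$$4[z,z']\ge(\|c\|-4\delta)^2-(4\delta)^2\ge0 .$$

Thus $\bigcup_{n\in\mathbb Z}\tau^nB$ is invariant and monotone. By Theorem 5.1, it lies in $\Lambda_T$ for a self-dual $T$ that is not a subdifferential. Theorem 3.2 provides the bifunction. □

The sets in (ii) include the graphs of all increasing homeomorphisms $\theta$ of $\mathbb R$ with $\theta(\theta(s))=s+1$.

**Example 5.3.** Let $K$ be the Euclidean unit ball, so that $i_K=-\|\cdot\|$. With $m$ ranging over integers,

$$f(x)=\max_{m\ge1}\Big(m\|x\|-\frac{m(m-1)}2\Big)\quad\text{has conjugate}\quad f^*(x)=\max_{m\ge0}\Big(m\|x\|-\frac{m(m+1)}2\Big).$$

So $f$ solves (1), and $f(y)-f(x)$ is the only self-dual bifunction. The radial profile of $f$ is the piecewise linear interpolation of $r(r+1)/2$ at the integers.

**Example 5.4.** Let $X=\mathbb R^2$ and $K=\{(2,0)\}$. The map $T(s,t)=(s-1,\ t+\frac12\sin\pi s)$ is continuous and monotone, and $T^{-1}=T+(2,0)$. So $T$ is self-dual. Its Jacobian is not symmetric, so the corresponding self-dual bifunctions are not variational.

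## 6. Integral tests

Assume that $0\notin K$ and $\dim X\ge2$. Let $\Sigma$ be the unit sphere of $c^\perp$, and define the nonincreasing function

$$\mu(t)=\min_{\zeta\in\Sigma}\omega(\zeta+tc)=\min_{\zeta\in\Sigma}\max_{k\in K}\langle c-k,\zeta+tc\rangle .$$

**Proposition 6.1.** (i) *If $\int_0^\infty\mu(t)\,dt=\infty$, then* (P) *holds.*

(ii) *If there are $\zeta_j\in\Sigma$ with $\sum\|\zeta_{j+1}-\zeta_j\|<\infty$ and $\sum\omega(\zeta_j+jc)<\infty$, then* (P) *fails.*

*Proof.* (i) Suppose that (P) fails. The distance in (P) is nonincreasing, so some orbit $u_j=J^ju$ stays at distance at least $\rho>0$ from $\mathbb R_+c$. For large $j$ we can write $u_j=\rho_j\zeta_j+t_jc$, with $\zeta_j\in\Sigma$, $\rho_j\ge\rho$ and $0\le t_j\le2j$. By homogeneity, $\omega(u_j)\ge\rho\,\mu(2j/\rho)$. Lemma 4.2 gives $\sum\omega(u_j)<\infty$, so $\mu$ is integrable.

(ii) Fix $m\ge 0$. For $j\ge m$ put $u_j=J^{j-m}(\zeta_m+mc)$ and $\xi_j=u_j-jc$. Then $\xi_m=\zeta_m$, and $\|\xi_j\|\le1$ because $J$ is nonexpansive and $J(jc)=(j+1)c$. Write $\omega_j=\omega(\zeta_j+jc)$. Since $\xi_j-\xi_{j+1}\in\partial\omega(u_{j+1})$ and $\omega\ge0$,

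$$\langle\xi_j-\xi_{j+1},\ \zeta_{j+1}-\xi_{j+1}\rangle\le\omega_{j+1}.$$

Consequently

$$\|\xi_{j+1}-\zeta_{j+1}\|^2\le\|\xi_j-\zeta_{j+1}\|^2+2\omega_{j+1}\le\|\xi_j-\zeta_j\|^2+2\|\zeta_{j+1}-\zeta_j\|+2\omega_{j+1}.$$

If $m$ is large, then $\|\xi_j-\zeta_j\|\le\frac12$ for all $j\ge m$. Hence $\operatorname{dist}(u_j,\mathbb Rc)\ge\frac12$. □

**Corollary 6.2.** *Let $0\notin K$ and $\dim X\ge2$.*

(i) *If $K$ is semialgebraic, all self-dual bifunctions are variational if and only if $\int_0^\infty\mu(t)\,dt=\infty$.*

(ii) *Suppose that near $c$ the set $K$ coincides with*
$$\{c+\xi+sc/\|c\|:\ \xi\perp c,\ s\ge\psi(\|\xi\|)\},$$
*where $\psi:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $0$. Then all self-dual bifunctions are variational if and only if*
$$\int_0^1\frac{dr}{\psi'(r)}=\infty .$$

*Proof.* By Theorem 5.2 it suffices to decide (P).

(i) By definable choice and the monotonicity theorem ([8], Chapters 6 and 3), the minimum defining $\mu(t)$ is attained along a curve $\zeta(t)\in\Sigma$ whose coordinates are eventually monotone. So $\sum\|\zeta(j+1)-\zeta(j)\|<\infty$. Both implications now follow from Proposition 6.1.

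(ii) Here $K(c)=\{c\}$. So for large $t$ the maximum defining $\omega(\zeta+tc)$ is attained near $c$, uniformly in $\zeta\in\Sigma$. For a small fixed $r_0>0$ and all large $t$,

$$\omega(\zeta+tc)=\max_{0\le r\le r_0}\big(r-t\|c\|\psi(r)\big)=\int_0^{r_0}\big(1-t\|c\|\psi'(r)\big)_+\,dr .$$

The right side does not depend on $\zeta$. Its integral over $t\in(0,\infty)$ equals $\frac1{2\|c\|}\int_0^{r_0}dr/\psi'(r)$. Apply Proposition 6.1, with constant $\zeta_j$ in part (ii). □

For arbitrary $K$ we have proved only that divergence of $\int\mu$ is sufficient. The exact criterion in general is (P).

**Example 6.3.** Let $K$ be a polytope with $0\notin K$. For large $t$ and all $\zeta\in\Sigma$ we have $\omega(\zeta+tc)=\max_{k\in K(c)}\langle c-k,\zeta\rangle$, so $\mu$ is eventually constant. All self-dual bifunctions are therefore variational if and only if $c$ lies in the relative interior of a face of dimension $\dim X-1$.

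**Example 6.4.** In $\mathbb R^d$ with $d\ge2$, let $K$ be the unit $\ell_p$ ball centred at $(0,\dots,0,2)$, where $1<p<\infty$. Let $q$ be the conjugate exponent. Then $c=(0,\dots,0,1)$ and, uniformly in $\zeta\in\Sigma$,

$$\omega(\zeta+tc)=(t^q+\|\zeta\|_q^q)^{1/q}-t\sim\frac{\|\zeta\|_q^q}{q}\,t^{1-q}\qquad(t\to\infty).$$

By Proposition 6.1 and Theorem 5.2, all self-dual bifunctions are variational if and only if $p\ge2$. For $1<p<2$ the set $K$ is smooth and strictly convex, yet it admits a self-dual bifunction that is not variational.

## References

[1] J.-B. Baillon, R. E. Bruck, S. Reich: *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math. 4 (1978) 1–9.

[2] H. H. Bauschke, P. L. Combettes: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York (2011).

[3] M. Bianchi, N. Hadjisavvas, R. Pini: *Representative functions of maximally monotone operators and bifunctions*, Math. Program. 168 (2018) 433–448.

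[4] M. Bianchi, R. Pini: *A note on Fenchel duality for equilibrium problems*, Minimax Theory Appl. 8 (2023) 409–422.

[5] G. Bigi, M. Castellani, G. Kassay: *A dual view of equilibrium problems*, J. Math. Anal. Appl. 342 (2008) 17–26.

[6] E. Blum, W. Oettli: *From optimization and variational inequalities to equilibrium problems*, Math. Student 63 (1994) 123–145.

[7] H. Brezis, I. Ekeland: *Un principe variationnel associé à certaines équations paraboliques. Le cas indépendant du temps*, C. R. Acad. Sci. Paris Sér. A 282 (1976) 971–974.

[8] L. van den Dries: *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge (1998).

[9] N. Ghoussoub: *Self-dual Partial Differential Systems and Their Variational Principles*, Springer, New York (2009).

[10] A. N. Iusem, D. Reem, S. Reich: *Fixed points of Legendre-Fenchel type transforms*, J. Convex Anal. 26 (2019) 275–298; arXiv:1708.00464.

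[11] E. Krauss: *Maximal monotone operators and saddle functions I*, Z. Anal. Anwend. 5 (1986) 333–346.

[12] J. E. Martínez-Legaz, W. Sosa: *Duality for equilibrium problems*, J. Global Optim. 35 (2006) 311–319.

[13] G. J. Minty: *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962) 341–346.

[14] I. Molchanov: *Continued fractions built from convex sets and convex functions*, Commun. Contemp. Math. 17 (2015) 1550003; arXiv:1405.2779.

[15] J.-J. Moreau: *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France 93 (1965) 273–299.

[16] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

[17] B. F. Svaiter: *Fixed points in the family of convex representations of a maximal monotone operator*, Proc. Amer. Math. Soc. 131 (2003) 3851–3859.

[18] F. A. Valentine: *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math. 67 (1945) 83–93.
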